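\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lwr}{\textsf{LWR}}
\newcommand{\lwe}{\textsf{LWE}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\thres}{thres}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cov}{cov}
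\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tent}{tent}

\title{The Price of a Gaussian Lift Is One Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lift turns labeled examples over a discrete domain into Gaussian examples labeled by a ReLU network. The lift of Daniely and Vardi adds two hidden layers. Chen, Gollakota, Klivans and Meka reduced this to one for parities and Learning with Rounding ($\lwr$), at superpolynomial size. We ask whether a cleverer encoding of the input could add none.

It cannot. For every encoding, in every dimension, lifting the parities on $n$ bits or the $\lwr$ functions with polynomial modulus into one hidden layer requires total weight $2^{\Omega(n)}$. Polynomial weight accommodates only $2^{n^{o(1)}}$ of the $2^n$ parities. These results come from nearly tight bounds on the large Fourier coefficients of an arbitrary coupling of a uniform vector in $\Z_q^n$ with a Gaussian.

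Conversely, one added layer suffices at polynomial size, with exact labels, for every constant-depth network with polynomially bounded integer weights.
\end{abstract}

\section{Introduction}

This paper studies the reductions that carry hardness of learning from discrete inputs to Gaussian ones. Suppose we receive examples $(x,f(x))$, where $x$ is uniform on $\Z_q^n$ and $f$ is an unknown member of a class that is hard to learn. A \emph{lift} converts each of them, without knowledge of $f$, into an example $(z,F(z))$, where $z\sim\calN(0,\Id_d)$ and $F$ is a ReLU network determined by $f$. The shallower $F$ is, the stronger the resulting hardness theorem.

Daniely and Vardi \cite{DV21} gave a lift in which $F$ has two more hidden layers than $f$. Chen, Gollakota, Klivans and Meka \cite{CGKM22} saved one of these layers for what they call compressible functions. They applied this to parities and to the $\lwr$ functions \cite{BPR12}, both of which have one hidden layer on their own domain. In both lifts $x_j$ is encoded as the quantile interval containing $z_j$, and a whole layer is spent on reading it back.

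Nothing forces that encoding. A reduction may choose any dimension $d$ and any joint law of $x$ and $z$, and this freedom is useful. For instance, let $x/q$ be the fractional part of a large multiple of $z$, rounded to a multiple of $1/q$. If $w\in\Z^n$ is much shorter than $q$, then $w\cdot x/q$ is close modulo $1$ to a \emph{linear} function of $z$, and no decoding layer is needed. So we ask:
\begin{equation}\label{eq:question}
\text{\emph{Must a lift add a hidden layer, however it encodes its input?}}
\end{equation}

We show that for parities and $\lwr$ it must. We also show that once this layer is paid for, the lift can be exact and of polynomial size.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c||c|c|c}
Reference & Added layers & Size or weight & Labels\\ \hline\hline
\cite{DV21} & 2 & polynomial & exact\\ \hline
\cite{CGKM22} & 1 & superpolynomial & exact with high probability\\ \hline
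Theorem~\ref{thm:upper} & 1 & polynomial & exact\\ \hline
Theorem~\ref{thm:lower} & 0 & $2^{\Omega(n)}$ is necessary & even if approximate or noisy
\end{tabular}
\caption{Lifts of parities, and of $\lwr$ with polynomial modulus, to Gaussian inputs.}
\end{table}

\paragraph{One Layer Is Necessary.}
A lift that sends every $f$ to the same $F$ is useless. For the informal statements, call a lift \emph{nontrivial} if its labels lie in $[-1,1]$ and the lifted functions are at mean squared distance at least $1/\poly(n)$ from their average.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:inf1}
Every nontrivial lift of the parities on $n$ bits into one-hidden-layer networks requires total weight $2^{\Omega(n)}$. The same holds for the $\lwr$ functions with any modulus $q\le 2^{o(n)}$.
\end{theorem}

The encoding may be randomized, may depend on the label, and need not be computable. The dimension and the width are unrestricted. The networks need only approximate the lifted labels, and they may use any Lipschitz activation.

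\paragraph{Few Secrets Lift for Free.}
One might try to escape by lifting a well-chosen subclass. Our second result limits the size of any such subclass.

\begin{theorem}[Informal, see Corollary~\ref{cor:few}]\label{thm:inf2}
A nontrivial lift into one-hidden-layer networks of polynomial weight covers at most $2^{n^{o(1)}}$ parities. For a prime $q$ with $n\le q\le\poly(n)$, it covers at most an $n^{-\Omega(n)}$ fraction of the $\lwr$ secrets.
\end{theorem}

Behind both theorems is a fact about couplings. Let $x$ be uniform on $\Z_q^n$ and let $z$ be Gaussian, with any joint law. Let $N$ be the number of characters of $x$ that have correlation at least $e^{-t}$ with some plane wave $e^{i\xi\cdot z}$, where $1\le t\le cn$. We prove that the largest possible $N$ satisfies
\begin{align*}
\Omega\big(t\log(n/t)\big)\le \log N&\le t\cdot 2^{O(\sqrt{\log(n/t)})} &&\text{if } q=2,\\
N&=q^n\,(t/n)^{\Theta(n)} &&\text{if } q\ge n/t .
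\end{align*}
The lower bounds come from two familiar encodings: signs for sparse parities, and fractional parts for short secrets. Thus no encoding does much better than these.

\paragraph{One Layer Is Sufficient.}

\begin{theorem}[Informal, see Theorem~\ref{thm:upper}]\label{thm:inf3}
Let $L$ be constant and $q\le\poly(n)$. Polynomial-size networks on $\Z_q^n$ with $L$ hidden layers and polynomially bounded integer weights have an exact lift into networks with $L+1$ hidden layers and polynomial size and weights. So do the compressible networks of \cite{CGKM22}.
\end{theorem}

As a by-product, learning noise-free two-hidden-layer networks over $\calN(0,\Id_d)$ to constant squared loss takes $\Omega(2^d\tau^2)$ statistical queries (SQ) of any tolerance $\tau$. The bound of \cite{CGKM22} is $\Omega(2^{2^{(\log d)^\alpha}}\tau^2)$, for $0<\alpha<1$, loss $1/\poly(d)$ and $\tau\ge2^{-(\log d)^{2-\alpha}}$.

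\subsection{Discussion and Related Work}

\paragraph{Reductions to Gaussian inputs.}
Klivans and Kothari \cite{KK14} used the sign encoding to reduce noisy \emph{sparse} parities to agnostic learning of Gaussian halfspaces. The fractional-part encoding is the mechanism behind modulus switching \cite{BLPRS13} and the reduction from Learning with Errors ($\lwe$) to its continuous version \cite{GVV22}, both of which operate on \emph{short} secrets. Li, Zadik and Zampetakis \cite{LZZ24} used continuous $\lwe$ to prove hardness for one hidden layer with label noise. They also noted that it was unclear whether the lifting technique could reach one hidden layer.

Theorem~\ref{thm:inf2} shows that a restriction to a small set of secrets, as in these works, is unavoidable for lifts. It limits a kind of reduction and does not suggest that one hidden layer is easy to learn. In particular, it does not cover reductions whose output is only computationally indistinguishable from Gaussian.

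\paragraph{Depth separation.}
Exponential separations between one and two hidden layers go back to \cite{ES16,Dan17}. Recently, Bortolotto, Ganacim and Oliveira \cite{BGO26} proved one for a radial function under the Gaussian measure. Zhu and Ren \cite{ZR26} proved one for the parity of signs under a product measure, with no bound on the weights. Such proofs analyze a specific target function. In Question~\eqref{eq:question} the reduction chooses the targets, and it can make any one parity easy by storing its value in the sign of $z_1$. A lower bound therefore has to use the relations among the members of the class.

\paragraph{Approximate homomorphisms.}
The closest mathematical precedent is due to Sanders \cite{San18}. He showed that an injection from $\Z_2^n$ into a group of prime order respects addition with exponentially small probability, by combining the Balog--Szemer\'edi--Gowers theorem with Bukh's bound on sums of dilates \cite{Buk08}; see also \cite{BKM22}. Section~\ref{sec:dilates} follows that strategy, with covering numbers in place of cardinalities as in \cite{Tao08}. Our setting requires estimates that are independent of the dimension, a separate treatment of low frequencies, and bounds for very sparse sets of secrets. The entropy argument of Section~\ref{sec:entropy} is related in spirit to the entropic dilation estimates of \cite{GMT23}, and it pays for conditioning on a rare event in the manner of \cite{Raz98}.

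\paragraph{Open questions.}
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Are sparse parities extremal?} For $q=2$, is $\log N=O(t\log(n/t))$?
\item \textbf{Unbounded weights.} Does Theorem~\ref{thm:inf1} hold with width in place of total weight?
\item \textbf{Deeper classes.} Our lower bound concerns classes with one hidden layer. Is the added layer also necessary when $L\ge2$?
\end{itemize}

\subsection{Technical Overview}

\paragraph{Torsion is the obstruction.}
A one-hidden-layer network is essentially a mixture of plane waves. So a lift with no added layer assigns to many secrets $w$ a frequency $\xi_w$ such that the character $\chi_w(x)$ correlates with $e^{i\xi_w\cdot z}$. Both families of functions are closed under multiplication, so $w\mapsto\xi_w$ should behave somewhat like a homomorphism. But $qw=0$ in $\Z_q^n$, whereas $\R^d$ has no torsion.

\paragraph{Parities.}
Add up $j$ independent copies of $(x,z)$, and let $\Delta_j$ be the information that the Gaussian sum carries about the Boolean sum. Now take two disjoint blocks of $j$ copies, and add the same $m$ further copies to each. This costs each block $\Delta_j-\Delta_{j+m}$ information. When the two enlarged blocks are added together, the shared copies cancel on the Boolean side. On the Gaussian side they survive as noise, and this noise erases almost all information. Hence, up to a small error,
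\[
\Delta_{2j}\le 2(\Delta_j-\Delta_{j+m}).
\]
This forces $\Delta_j$ to decay faster than any power of $j$. On the other hand, if $N$ characters correlate with plane waves, then conditioning on a suitable event keeps $\Delta_j$ above roughly $\log N-O(jt)$.

\paragraph{Large moduli.}
The same argument modulo $q$ would use $q$ blocks, which is too costly. We instead show that a large part of $\{(w,\xi_w)\}$ is nearly closed under addition, and multiply it by $q$ through $O(\log q)$ doublings. This shows that many $\xi_w$ lie in one small ball, which hypercontractivity rules out.

\paragraph{The exact lift.}
As observed in \cite{CGKM22}, it suffices to have a one-hidden-layer gadget that tests whether an integer $t$ is zero, and that switches off when a ``badness'' score $s$ reaches $1$. Their Appendix~A argues against such a function of $(s,t)$, because the line on which a neuron bends would enter the region $s\ge1$. However, $t$ is polynomially bounded in the application, and the lines may enter that region outside this range. We construct the gadget from a polynomial identity.

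\section{Preliminaries}

\subsection{Notation}

Logarithms are natural, $q\ge2$, and $C,c>0$ are absolute constants that may change between occurrences. We identify $\Z_q$ with $\{0,\dots,q-1\}$ and write $\chi_w(x)=e^{2\pi i\,w\cdot x/q}$. The Euclidean norm is $|\cdot|$. Norms and inner products of functions refer to the standard Gaussian measure on $\R^d$ or the uniform probability measure on $\Z_q^n$, and $\|\cdot\|=\|\cdot\|_2$.

The \emph{weight} of the network $a_0+\sum_i a_i\relu(v_i\cdot z+b_i)$ is $|a_0|+\sum_i|a_i|(|v_i|+|b_i|)$. A \emph{unit ridge} is a function $\sigma(v\cdot z)$ where $|v|=1$, $\sigma$ is $1$-Lipschitz and $|\sigma(0)|\le1$. A network of weight $B$ is a linear combination of unit ridges whose coefficients have absolute sum at most $B$. The lower bounds use nothing else about networks.

\subsection{Lifts}

\begin{definition}\label{def:lift}
A \emph{lift} of a nonempty set $W\subseteq\Z_q^n$ is a randomized map $\Phi:\Z_q^n\times\Z_q\to\R^d\times[-1,1]$ with the following property. For every $w\in W$, if $x$ is uniform and $(z,\tilde y)=\Phi(x,w\cdot x)$, then $z\sim\calN(0,\Id_d)$. Write $\ex_w$ for expectation in this experiment, and put
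\[
g_w(z)=\ex\nolimits_w[\tilde y\mid z],\qquad \bar g=\avg_{w\in W}g_w,\qquad V=\avg_{w\in W}\|g_w-\bar g\|^2\le1 .
\]
We call $V$ the \emph{spread} of the lift. Networks $(F_w)_{w\in W}$ \emph{realize} the lift if $\avg_w\|g_w-F_w\|^2\le V/2$.
\end{definition}

The fixed hypothesis $\bar g$ achieves average loss $V$ without seeing any data, so a useful lift needs non-negligible spread. Since $\Phi$ is given $w\cdot x$ itself, it may begin by rounding this value or adding noise to it. The definition therefore includes lifts of parities, noisy parities, $\lwr$ and $\lwe$. After rescaling the labels, it includes the lifts of \cite{DV21,CGKM22} applied to parities and $\lwr$.

\subsection{Couplings and their spectra}

A \emph{coupling} is a pair of random variables $(x,z)$ with $x$ uniform on $\Z_q^n$ and $z\sim\calN(0,\Id_d)$. A \emph{mask} is a complex random variable $\beta$ on the same probability space with $\ex|\beta|^2\le1$. For $a=(w,\xi)$ in the group $\Gamma=\Z_q^n\times\R^d$, let $e_a=\chi_w(x)e^{i\xi\cdot z}$ and $\varphi(a)=\ex e_a$. For $t\ge1$ define
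\[
S_\beta(t)=\big\{w:\ |\ex[\beta e_{(w,\xi)}]|\ge e^{-t}\text{ for some }\xi\big\},\qquad L_q(n,t)=\max\log|S_\beta(t)|,
\]
where the maximum is over all dimensions, couplings and masks. We write $S_1$ when $\beta=1$. Note that $L_q(n,t)$ is nondecreasing in $t$. Part (a) of the next lemma is a standard property of large spectra \cite[Section 4.6]{TV06}.

\begin{lemma}\label{lem:pairs}
Let $t\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $A\subset\Gamma$ be finite, with $|\ex[\beta e_a]|\ge e^{-t}$ for all $a\in A$. Then $|\varphi(a-b)|\ge e^{-3t}$ for at least $e^{-3t}|A|^2$ pairs $(a,b)\in A^2$.
\item $|S_\beta(t)|\le e^{3t}|S_1(3t)|$.
\item For each $w$, the set $\{\xi:|\varphi(w,\xi)|\ge e^{-t}\}$ is covered by at most $e^{3t}$ balls of radius $\sqrt{6t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $c_a$ of modulus one with $c_a\ex[\beta e_a]\ge e^{-t}$. By Cauchy--Schwarz,
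\[
e^{-2t}|A|^2\le\ex\Big|\sum_a c_ae_a\Big|^2\le\sum_{a,b}|\varphi(a-b)| .
\]
Now use $|\varphi|\le1$ and $e^{-2t}\ge2e^{-3t}$.

(b) Let $A$ contain one witness $(w,\xi)$ for each $w\in S_\beta(t)$. By (a), some $b$ has at least $e^{-3t}|A|$ partners $a$. The differences $a-b$ have distinct first coordinates, all in $S_1(3t)$.

(c) Take points of the set at mutual distance more than $\sqrt{6t}$, and apply (a) with $\beta=1$. Since $\varphi(0,\xi)=e^{-|\xi|^2/2}$, only diagonal pairs qualify. So there are at most $e^{3t}$ such points, and a maximal family gives the cover.
\end{proof}

Let $U_\rho$ be the Gaussian noise operator, $U_\rho f(z)=\ex f(\rho z+\sqrt{1-\rho^2}\,g)$ with $g\sim\calN(0,\Id_d)$. Nelson's inequality \cite{Nel73} states that $\|U_\rho f\|_{p_2}\le\|f\|_{p_1}$ whenever $p_1-1=\rho^2(p_2-1)>0$. For a given coupling, let $G_w(z)=\ex[\chi_w(x)\mid z]$.

\begin{lemma}\label{lem:hyper}
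For $0<\rho\le1$ and every integer $r\ge1$, we have $\sum_w\|U_\rho G_w\|^{2r}\le q^{2n\rho^{2r}}$.
\end{lemma}

\begin{proof}
Let $z,z'$ be $\rho^2$-correlated standard Gaussians. Given them, draw $x$ and $x'$ independently from the conditional laws that the coupling assigns to $z$ and $z'$. Define an operator on functions on $\Z_q^n$ by $Mf(y)=\ex f(y+x-x')$. Then $M\chi_w=\|U_\rho G_w\|^2\chi_w$.

For real $f$ put $f_y(z)=\ex[f(y+x)\mid z]$. Since $y+x$ is uniform, $\|f_y\|_p\le\|f\|_p$ for all $y$ and $p\ge1$. For real $f$ and $h$,
\[
\langle h,Mf\rangle=\avg_y\ex[h(y+x')f(y+x)]=\avg_y\langle h_y,U_{\rho^2}f_y\rangle .
\]
H\"older's inequality, Nelson's inequality and duality give $\|Mf\|_{p_2}\le\|f\|_{p_1}$ whenever $p_1-1=\rho^4(p_2-1)>0$. Iterating, $M^r$ is a contraction from $L^p$ to $L^{p'}$ for the conjugate exponents $p=1+\rho^{2r}$ and $p'=1+\rho^{-2r}$. With $f=q^n\ind_{\{0\}}=\sum_w\chi_w$, the sum in the lemma equals $\langle f,M^rf\rangle\le\|f\|_p^2\le q^{2n\rho^{2r}}$.
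\end{proof}

\section{Lifts Without an Added Layer}

\begin{theorem}\label{thm:lower}
Suppose that a lift of $W\subseteq\Z_q^n$ has spread $V>0$ and is realized by one-hidden-layer networks of weight at most $B$, where $B\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $W=\Z_q^n$, then $qB/V\ge2^{cn}$.
\item If $q$ is prime, then $\log|W|\le t+L_q(n,t)$ for $t=C\log(qB/V)$.
\end{enumerate}
\end{theorem}

The main work lies in the following two bounds on $L_q$. Appendix~\ref{app:tight} gives the corresponding lower bounds.

\begin{theorem}\label{thm:two}
If $t\ge1$ and $\ell\ge1$ is an integer with $2^{\ell^2}\ge n/t$, then $L_2(n,t)\le200\,\ell^2\,8^\ell\, t$.
\end{theorem}

\begin{theorem}\label{thm:general}
There are absolute constants $C_0\ge3$ and $0<c_0\le\log2$ such that, for all $q\ge2$ and $t\ge1$,
\[
L_q(n,t)\le (C_0t/n)^{c_0/\log q}\; n\log q .
\]
In particular, if $1\le n/(C_0t)\le q$, then $L_q(n,t)\le n\log q-\frac{c_0}{2}\,n\log\frac{n}{C_0t}$.
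\end{theorem}

The last sentence follows from $e^{-y}\le1-y/2$ for $0\le y\le1$. We first deduce Theorem~\ref{thm:lower}, and prove the two bounds in Sections~\ref{sec:entropy} and~\ref{sec:dilates}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw a secret uniformly from $W$, draw a uniform $x$, let $u$ be their inner product, and let $(z,\tilde y)=\Phi(x,u)$. Write $\ex$ for expectation in this mixed experiment, in which $(x,z)$ is a coupling. Let $p=p(x,u)$ be the fraction of $w\in W$ with $w\cdot x=u$. The law of $(x,u,z,\tilde y)$ under a fixed $w\in W$ has density
\[
\frac{\ind[w\cdot x=u]}{p}=\frac1{qp}\sum_{j\in\Z_q}e^{-2\pi iju/q}\chi_{jw}(x)
\]
with respect to the mixed law. Fix $p_0\in(0,1]$ and put $\beta_j=\tilde y\,e^{-2\pi iju/q}\,(p_0/p)\ind[p\ge p_0]$, so that $|\beta_j|\le1$. For every unit ridge $r$,
\begin{equation}\label{eq:expand}
\langle g_w,r\rangle=\ex\nolimits_w\big[\tilde y\,r(z)\ind[p<p_0]\big]+\frac1{qp_0}\sum_{j\in\Z_q}\ex[\beta_j\chi_{jw}(x)r(z)] .
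\end{equation}
Call $\eps\in(0,1]$ \emph{admissible} if, for every $j\ne0$ and every mask $\beta$,
\[
\avg_{w\in W}\ \sup_\xi\big|\ex[\beta\chi_{jw}(x)e^{i\xi\cdot z}]\big|\le\eps .
\]

Let $\eps$ be admissible. We bound the terms of \eqref{eq:expand}, taking the supremum over $r$ and then the average over $w$. In the mixed experiment $\Pr[p<p_0]\le qp_0$, and $\|r\|\le2$. So the first term contributes at most $2\sqrt{qp_0}$ by Cauchy--Schwarz. The terms with $j\neq0$ contribute at most $C\sqrt\eps/p_0$ in total, by Lemma~\ref{lem:ridge} and concavity of the square root. The term with $j=0$ does not depend on $w$, and it cancels when we subtract $\langle\bar g,r\rangle$. This subtraction at most doubles the other contributions. Choosing $p_0=\eps^{1/3}$ gives
\[
\avg_w\ \sup_r|\langle g_w-\bar g,r\rangle|\le C\sqrt q\,\eps^{1/6}.
\]
Next, $\|g_w-F_w\|^2\ge2\langle g_w-F_w,g_w-\bar g\rangle-\|g_w-\bar g\|^2$ and $\avg_w\langle g_w,g_w-\bar g\rangle=V$. Therefore $V/2\ge V-2\avg_w\langle F_w,g_w-\bar g\rangle$. It follows that every admissible $\eps$ satisfies
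\begin{equation}\label{eq:eps}
\eps\ge\big(V/(CqB)\big)^6 .
\end{equation}

(b) If $q$ is prime, then $w\mapsto jw$ is injective for $j\ne0$. Hence $\min\{1,\,e^{-t}+e^{L_q(n,t)}/|W|\}$ is admissible. Since $qB/V\ge2$, the stated choice of $t$ makes the right side of \eqref{eq:eps} at least $2e^{-t}$. So $e^{L_q(n,t)}/|W|\ge e^{-t}$.

(a) Since $qB/V\ge2$, we may assume that $n$ is large. For $j\ne0$ let $q'=q/\gcd(j,q)\ge2$. When $w$ is uniform, $\chi_{jw}(x)$ is a uniformly random character of $x\bmod q'$, and $(x\bmod q',z)$ is a coupling for the modulus $q'$. Theorem~\ref{thm:general} with $t=n/(2C_0)$ gives $L_{q'}(n,t)\le n\log q'-cn$. So $e^{-t}+e^{-cn}$ is admissible, and \eqref{eq:eps} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:few}
In the setting of Theorem~\ref{thm:lower}, the following hold as $n\to\infty$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $q=2$ and $B/V\le\poly(n)$, then $\log|W|\le2^{O(\sqrt{\log n})}$.
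\item If $q=2$ and $|W|\ge2^{\alpha n}$ for a constant $\alpha>0$, then $B/V\ge2^{\Omega_\alpha(n)}$.
\item If $q\ge n$ is prime and $qB/V\le\poly(n)$, then $|W|\le q^nn^{-\Omega(n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (c), apply Theorem~\ref{thm:lower}(b) with $t=O(\log n)$, followed by Theorem~\ref{thm:two} or~\ref{thm:general}. For (b), fix $\ell$ with $201\,\ell^28^\ell2^{-\ell^2}<\alpha\log2$ and let $t_0=n2^{-\ell^2}$. Then $t_0+L_2(n,t_0)<\log|W|$, so $C\log(2B/V)>t_0$.
\end{proof}

\begin{remark}
For $q=2$ the proof also covers lifts that build each Gaussian example from $k$ Boolean examples. The sum in \eqref{eq:expand} then runs over $j\in\Z_2^k$, with $\chi_w(\sum_ij_ix^{(i)})$ in place of $\chi_{jw}(x)$, and $\sum_ij_ix^{(i)}$ is uniform for $j\ne0$. For the class of all parities we get $2^kB/V\ge2^{cn}$. So combining $cn/2$ examples at a time does not help, although $n+O(1)$ examples usually determine $w$.
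\end{remark}

\section{Counting Parities via Entropy}\label{sec:entropy}

Let $q=2$. Let $P$ be the law of $k$ independent copies $Y_i=(x^{(i)},z^{(i)})$ of a coupling. For $A\subseteq[k]$ write
\[
X_A=\sum_{i\in A}x^{(i)}\in\Z_2^n,\qquad Z_A=\sum_{i\in A}z^{(i)}\in\R^d,\qquad Y_A=(Y_i)_{i\in A}.
\]
Let $Q$ be a law that is invariant under permuting the copies and satisfies $dQ/dP\le e^\kappa$. All entropies $\Ent$ and mutual informations $\MI$ in this section are computed under $Q$. Define
\[
\Delta_j=n\log2-\Ent(X_A\mid Z_A)\in[0,n]\qquad\text{for any $A$ with }|A|=j .
\]

\begin{lemma}[Main lemma]\label{lem:doubling}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $j\le j'\le k$, then $\Delta_{j'}\le\Delta_j+\kappa$.
\item If $1\le m\le j$ and $2j+m\le k$, then $\Delta_{2j}\le2(\Delta_j-\Delta_{j+m})+5\kappa+2n\,9^{-m}$.
\end{enumerate}
\end{lemma}

We first show how the lemma gives the count.

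\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $N=|S_1(t)|$, and choose a witness $\xi_w$ for each $w\in S_1(t)$. Put $m=\ell^2$, $J_0=2^{\ell+1}m$, $k=4^\ell J_0$ and $\kappa=kt+\log2$. Define
\[
\Psi(x,z)=\frac1N\sum_{w\in S_1(t)}c_w\chi_w(x)e^{i\xi_w\cdot z},
\]
where $|c_w|=1$ and $c_w\varphi(w,\xi_w)^k>0$. Then $|\Psi|\le1$ and $\ex_P\Psi(X_{[k]},Z_{[k]})\ge e^{-kt}=2e^{-\kappa}$. So the event $|\Psi(X_{[k]},Z_{[k]})|\ge e^{-\kappa}$ has probability at least $e^{-\kappa}$. Let $Q$ be $P$ conditioned on this event. It is permutation invariant and has density at most $e^\kappa$.

For every $z$, Parseval's identity gives $\avg_x|\Psi(x,z)|^2=1/N$. So at most $2^ne^{2\kappa}/N$ values of $x$ satisfy $|\Psi(x,z)|\ge e^{-\kappa}$, and
\begin{equation}\label{eq:infolower}
\Delta_k\ge\log N-2\kappa .
\end{equation}

For the upper bound, let $J=4^iJ_0$ with $0\le i<\ell$. Consider the $2^{\ell+1}$ values $j=J,J+m,\dots,J+J_0-m$. The corresponding differences $\Delta_j-\Delta_{j+m}$ sum to at most $\Delta_J$, so one of them is at most $2^{-\ell-1}\Delta_J$. For this $j$ we have $2j+m\le4J\le k$. Also $n9^{-m}\le n2^{-\ell^2}\le t$. Lemma~\ref{lem:doubling} now gives
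\[
\Delta_{4J}\le\Delta_{2j}+\kappa\le2^{-\ell}\Delta_J+6\kappa+2t .
\]
Applying this $\ell$ times yields $\Delta_k\le2^{-\ell^2}n+2(6\kappa+2t)\le12\kappa+5t$. By \eqref{eq:infolower} and $\kappa\le2kt$,
\[
\log|S_1(t)|\le14\kappa+5t\le33kt=66\,\ell^28^\ell t .
\]
The same $\ell$ is allowed for $3t$. So Lemma~\ref{lem:pairs}(b) gives $\log|S_\beta(t)|\le3t+198\,\ell^28^\ell t$ for every mask.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Suppose that $T_1,T_2$ are conditionally independent given $T_3$ under $P$. The chain rule for relative entropy gives
\begin{equation}\label{eq:nearind}
\MI(T_1;T_2\mid T_3)\le\ex\nolimits_Q\KL\big(Q_{T_1\mid T_2,T_3}\,\|\,P_{T_1\mid T_3}\big)\le\KL(Q\|P)\le\kappa .
\end{equation}
Write $h_j=n\log2-\Delta_j$. If $|A|=j$, then \eqref{eq:nearind} implies
\begin{equation}\label{eq:outside}
\Ent(X_A\mid Z_A,Y_{[k]\setminus A})\ge h_j-\kappa .
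\end{equation}
For (a), condition on the copies outside $[j]$ to get $h_{j'}\ge\Ent(X_{[j]}\mid Z_{[j]},Y_{[k]\setminus[j]})\ge h_j-\kappa$.

For (b), take disjoint sets $A,A',R$ of sizes $j,j,m$. Put
\[
X=X_{A\cup A'},\qquad Z^+=Z_{A\cup R}+Z_{A'\cup R}=Z_{A\cup A'}+2Z_R,\qquad Z^-=Z_{A\cup R}-Z_{A'\cup R}=Z_A-Z_{A'} .
\]
We bound $\MI(X;Y_R\mid Z^+)$ from both sides.

\medskip\noindent\emph{Upper bound.}
In characteristic two, $X=X_{A\cup R}+X_{A'\cup R}$. By data processing and the chain rule,
\[
\MI(X;Y_R\mid Z^+)\le\MI(Z^-;Y_R\mid Z^+)+\MI(X_{A\cup R},X_{A'\cup R};\,Y_R\mid Z_{A\cup R},Z_{A'\cup R}).
\]
Under $P$, the vectors $Z_A$ and $Z_{A'}$ are i.i.d.\ Gaussians, so their difference is independent of their sum. Thus $Z^-$ is independent of $(Z^+,Y_R)$ under $P$, and the first term is at most $\kappa$ by \eqref{eq:nearind}. The second term is at most
\[
2h_{j+m}-\Ent(X_A,X_{A'}\mid Z_A,Z_{A'},Y_R)\le2h_{j+m}-2(h_j-\kappa),
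\]
by the chain rule and two uses of \eqref{eq:outside}. Hence
\begin{equation}\label{eq:up}
\MI(X;Y_R\mid Z^+)\le2(\Delta_j-\Delta_{j+m})+3\kappa .
\end{equation}

\noindent\emph{Lower bound.}
Let $\nu$ be the product of the uniform law on $\Z_2^n$ and the $P$-law of $Z^+$. Let $f$ be the density of the $P$-law of $(X,Z^+)$ with respect to $\nu$. By Jensen's inequality,
\begin{align*}
n\log2-\Ent(X\mid Z^+)&\le\KL(Q_{X,Z^+}\|\nu)\le\kappa+\ex\nolimits_Q\log f\\
&\le\kappa+\log(e^\kappa\ex\nolimits_Pf)=2\kappa+\log\ex\nolimits_\nu f^2 .
\end{align*}
By Parseval's identity, $\ex_\nu f^2=\sum_w\ex_P|\ex_P[\chi_w(X)\mid Z^+]|^2$. Under $P$, the term $2Z_R$ is Gaussian noise of variance $4m$ that is independent of $Y_{A\cup A'}$. So $(X,Z^+)$ has the same law as
\[
\Big(\sum_{i\le2j}x^{(i)},\ \sum_{i\le2j}\big(z^{(i)}+\sqrt{2m/j}\;g^{(i)}\big)\Big),
\]
with fresh standard Gaussians $g^{(i)}$. Conditioning on all $2j$ noisy summands separately can only increase the $L^2$ norm of the conditional expectation, which then factors over $i$. With $\rho^2=(1+2m/j)^{-1}$, Lemma~\ref{lem:hyper} gives
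\[
\log\ex\nolimits_\nu f^2\le\log\sum_w\|U_\rho G_w\|^{4j}\le2n(1+2m/j)^{-2j}\le2n\,9^{-m}.
\]
The last step holds because $(1+2m/j)^j$ increases with $j$ and $j\ge m$. Finally, $\Ent(X\mid Z^+,Y_R)\le h_{2j}$. Therefore
\[
\MI(X;Y_R\mid Z^+)\ge\Delta_{2j}-2\kappa-2n\,9^{-m}.
\]
Together with \eqref{eq:up}, this proves (b).
\end{proof}

\section{General Moduli via Sums of Dilates}\label{sec:dilates}

Give $\Gamma$ the translation-invariant metric in which $(w,\xi)$ and $(w',\xi')$ are at distance $|\xi-\xi'|$ if $w=w'$, and at infinite distance otherwise. Let $\ball_r$ be the closed ball of radius $r$ about $0$, and let $\cov_r(P)$ be the least number of closed $r$-balls that cover $P\subseteq\Gamma$. Write $\pi(w,\xi)=w$. The $m$-fold sumset of $P$ is $mP$, and its dilate is $m\cdot P=\{mp:p\in P\}$.

\begin{lemma}\label{lem:torsion}
Let $K\ge2$ and $r>0$, and let $A\subset\Gamma$ consist of $N$ points with distinct first coordinates. Suppose that $\cov_r(P)\le KN$ and that $a-b\in P$ for at least $N^2/K$ pairs $(a,b)\in A^2$. Then some ball of radius $Cr$ in $\R^d$ contains the second coordinates of at least $K^{-C\log q}N$ points of $A$.
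\end{lemma}

\begin{lemma}\label{lem:low}
For $s>0$, at most $\exp(5\sqrt{sn\log q})$ vectors $w$ have $|\varphi(w,\xi)|\ge e^{-s}$ for some $\xi$ with $|\xi|^2\le s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a coupling, write $\lambda(t)=\log|S_1(t)|$, and let $1\le t\le n$. Let $A$ contain one witness for each element of $S_1(t)$, and let $P=\{a:|\varphi(a)|\ge e^{-3t}\}$. By Lemma~\ref{lem:pairs}(a) at $t$ and Lemma~\ref{lem:pairs}(c) at $3t$, the hypotheses of Lemma~\ref{lem:torsion} hold with
\[
r=\sqrt{18t},\qquad \log K=9t+\lambda(3t)-\lambda(t).
\]
Let $A^*\subseteq A$ be the resulting set of points with nearby second coordinates. Apply Lemma~\ref{lem:pairs}(a) to $A^*$. Some $b\in A^*$ has at least $e^{-3t}|A^*|$ partners $a\in A^*$ with $a-b\in P$. These differences have distinct first coordinates, and their second coordinates have squared norm $O(t)$. Lemma~\ref{lem:low} gives $\log|A^*|\le3t+C\sqrt{tn\log q}$. Thus, for an absolute constant $C_1\ge7/\log2$,
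\[
\lambda(t)\le C_1\log q\,\big(\lambda(3t)-\lambda(t)+t\big)+C_1\sqrt{tn\log q}.
\]
Put $\theta=C_1\log q/(1+C_1\log q)$, so that $7/8\le\theta\le e^{-c/\log q}$. Rearranging and using $t\le n$, we get
\[
\lambda(t)\le\theta\,\lambda(3t)+3\sqrt{tn}.
\]
Iterate this $j=\lfloor\log_3(n/t)\rfloor$ times. Since $\lambda\le n\log q$ and $\theta\sqrt3\ge3/2$,
\[
\lambda(t)\le\theta^jn\log q+6\sqrt{tn}\,(\theta\sqrt3)^j\le\theta^jn(\log q+6).
\]
Also $t\le3^{-j}n\le\theta^jn$. Hence
\[
t+\lambda(t)\le e^{(7-cj)/\log q}\,n\log q\le(Ct/n)^{c_0/\log q}\,n\log q
\]
for suitable absolute constants. By Lemma~\ref{lem:pairs}(b), $\log|S_\beta(t)|\le3t+\lambda(3t)$, which proves the theorem when $3t\le n$. When $3t>n$ the claimed bound exceeds $n\log q$ and is trivial.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:torsion} and~\ref{lem:low}}

We use the graph lemma behind the Balog--Szemer\'edi--Gowers theorem.

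\begin{lemma}[{\cite{SSV05}; see \cite[Section 6.4]{TV06}}]\label{lem:paths}
Let $K\ge2$. Suppose a bipartite graph has $N$ vertices on each side and at least $N^2/K$ edges. Then the two sides have subsets $A'$ and $B'$, each of size at least $K^{-C}N$, such that every $a\in A'$ and $b\in B'$ are joined by at least $K^{-C}N^2$ walks of length three.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:torsion}]
The following counting principle replaces volume estimates, which would depend on $d$.
\begin{quote}
$(*)$ Let $\cov_s(P_1)\le M$, and fix $k$ signs. Suppose that each point of $P_2$ is within $s'$ of a sum $\pm p_1\pm\dots\pm p_k$ with all $p_i\in P_1$, for at least $R$ different tuples $(\pi p_1,\dots,\pi p_k)$. Then $\cov_{2(ks+s')}(P_2)\le M^k/R$.
\end{quote}
Indeed, each point of $P_2$ is within $ks+s'$ of the signed sums of at least $R$ tuples of centers of the cover. Points more than $2(ks+s')$ apart cannot share a tuple. So a maximal separated subset of $P_2$ has at most $M^k/R$ points.

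Call a set \emph{small} if it is covered by $K^{O(1)}N$ balls of radius $O(r)$, with absolute implied constants.

\medskip\noindent\emph{Step 1: a small difference set.}
Apply Lemma~\ref{lem:paths} to the graph on two copies of $A$ that joins $a$ to $b$ when $a-b\in P$. Each walk $a,b',a',b$ gives $a-b=(a-b')-(a'-b')+(a'-b)$. Given $a$ and $b$, the first coordinates of the three terms determine the walk. So $A'-B'$ is small by $(*)$. Every $a_1-a_2\in A'-A'$ equals $(a_1-b)-(a_2-b)$ for each $b\in B'$. So $A'-A'$ is small too, say $\cov_s(A'-A')=M$ with $s=O(r)$ and $|A'|\le M\le K^{O(1)}N$.

\medskip\noindent\emph{Step 2: popular differences.}
Let $H$ be the set of $h\in A'-A'$ that lie within $2s$ of $a-b$ for at least $|A'|^2/(2M)$ pairs $(a,b)\in A'\times A'$. Then $H=-H$ and $0\in H$. Assign each pair to a ball of the cover that contains its difference. The balls that receive fewer than $|A'|^2/(2M)$ pairs account for at most half of all pairs, and every other pair has its difference in $H$. So for some $a_0\in A'$, the set $A_0=(A'-a_0)\cap H$ has at least $|A'|/2$ points.

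Fix $h_1,\dots,h_5\in H$. There are at least $K^{-O(1)}N^5$ ways to choose pairs $(a_i,b_i)\in A'\times A'$ with $a_i-b_i$ within $2s$ of $h_i$. For each choice, $\sum_ih_i$ is within $10s$ of $\sum_i(a_i-b_{i+1})$, with indices modulo $5$. Since $\pi a_i=\pi b_i+\pi h_i$, the choice is determined by $b_1$ and the five values $\pi(a_i-b_{i+1})$. So at least $K^{-O(1)}N^4$ tuples of first coordinates occur. By $(*)$, $\cov_{r_1}(5H)\le K^{O(1)}N$ for $r_1=30s$.

\medskip\noindent\emph{Step 3: Ruzsa's covering argument.}
Let $J=2H$. Choose a maximal set $X\subseteq4H$ such that the translates $y+A_0$, for $y\in X$, are at mutual distance more than $2r_1$. Points within one translate are infinitely far apart. Hence $|X||A_0|\le\cov_{r_1}(5H)$, and $|X|\le K^{O(1)}$. Maximality and $A_0-A_0\subseteq J$ give
\begin{equation}\label{eq:approxgroup}
J+J\subseteq X+J+\ball_{2r_1}.
\end{equation}

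\noindent\emph{Step 4: multiplying by $q$.}
Define $X_1=\{0\}$, $X_{2m}=2\cdot X_m+X$ and $X_{2m+1}=X_{2m}+X$. Then $|X_m|\le|X|^{2\log_2m}$. We claim that
\[
m\cdot J\subseteq X_m+J+\ball_{2(m-1)r_1}.
\]
To pass from $m$ to $2m$, double the inclusion and apply \eqref{eq:approxgroup}; the radius becomes $4(m-1)r_1+2r_1=2(2m-1)r_1$. To pass from $2m$ to $2m+1$, add one element of $J$ and apply \eqref{eq:approxgroup} again. This proves the claim. It follows that $A_0+q\cdot A_0\subseteq X_q+5H+\ball_{2(q-1)r_1}$, so
\[
\cov_{2qr_1}(A_0+q\cdot A_0)\le K^{O(\log q)}N .
\]

Let $A_1\subseteq A_0$ be a maximal set whose second coordinates are more than $4r_1$ apart. We have $q(w,\xi)=(0,q\xi)$. So the $|A_0||A_1|$ points $a+qb$, with $a\in A_0$ and $b\in A_1$, are more than $4qr_1$ apart. Hence $|A_1|\le K^{O(\log q)}$. The second coordinates of $A_0$ are covered by $|A_1|$ balls of radius $4r_1$. Take the ball that contains the most and translate it by the second coordinate of $a_0$.
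\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
We may assume $s\le n\log q$. Let $\rho^2=\sqrt{s/(n\log q)}$. The operator $U_\rho$ is self-adjoint, and it maps $e^{i\xi\cdot z/\rho}$ to $e^{-(\rho^{-2}-1)|\xi|^2/2}e^{i\xi\cdot z}$. So $|\varphi(w,\xi)|\le e^{|\xi|^2/(2\rho^2)}\|U_\rho G_w\|$. Each $w$ being counted therefore has $\|U_\rho G_w\|^2\ge e^{-2s-s/\rho^2}$. By Lemma~\ref{lem:hyper} with $r=1$, the logarithm of their number is at most $2s+s/\rho^2+2\rho^2n\log q\le5\sqrt{sn\log q}$.
\end{proof}

\section{An Exact Lift with One Added Layer}

Split $\R$ into $q$ consecutive intervals of Gaussian mass $1/q$. Let $\thres_q:\R\to\Z_q$ return the index of the interval containing its argument. On vectors it acts coordinatewise.

\begin{definition}
A function $f:\Z_q^n\to[0,1]$ is \emph{$(L,S)$-integral}, for positive integers $L$ and $S$, if $f=\sum_{i=1}^S\sigma_i\circ h_i$, where
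\begin{itemize}[nosep]
\item $h_i$ is a ReLU network with $L-1$ hidden layers, at most $S$ units and parameters in $[-S,S]$;
\item $h_i$ is integer-valued on $\Z_q^n$, and $|h_i|\le S$ on $[0,q-1]^n$;
\item $\sigma_i:\Z\to[-S,S]$ is arbitrary.
\end{itemize}
\end{definition}

Let $L$ be constant, and let the modulus, size and parameters be polynomially bounded. Then every $[0,1]$-valued network with integer hidden parameters is $(L,\poly(n))$-integral. So is every compressible network of \cite{CGKM22}, which is the case of a single summand.

\begin{theorem}\label{thm:upper}
For all $n,q,S$ and $0<\delta<1$ there is a function $\mu:\R^n\to[-1,1]$, equal to $1$ on a set of Gaussian measure at least $1-\delta$, with the following property. For every $(L,S)$-integral $f$, the function
\[
F(z)=\tfrac12+\mu(z)\big(f(\thres_q(z))-\tfrac12\big)
\]
is computed on all of $\R^n$ by a ReLU network with $L+1$ hidden layers whose size and parameters are bounded by $\poly(n,q,L,S,1/\delta)$.
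\end{theorem}

The architecture is the one proposed in \cite[Section 3.2]{CGKM22}, and the gadgets $N_1,N_2$ below come from \cite{DV21,CGKM22}. The new ingredient is the third gadget.

\begin{lemma}\label{lem:gadget}
For every integer $T\ge1$ there is a one-hidden-layer ReLU network $N_3:\R^2\to\R$, with $O(T^7)$ units and parameters of magnitude $O(T^7)$, such that
\begin{enumerate}[label=(\alph*),nosep]
\item $N_3(s,t)=0$ for all $s\ge1$ and all real $t\in[-T,T]$;
\item $N_3(s,t)=0$ for all $s$ and all nonzero integers $t\in[-T,T]$;
\item $N_3(0,0)=1$, and $|N_3(s,0)|\le1$ for all $s$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta=\delta/(4nq)$. The $q-1$ jumps of $\thres_q$ are more than $2/q$ apart. Let $N_1:\R\to[0,q-1]$ agree with $\thres_q$ at distance at least $\eta$ from the jumps, and interpolate linearly elsewhere. Let $N_2:\R\to[0,1]$ equal $1$ within $\eta$ of a jump, equal $0$ at distance at least $2\eta$ from all jumps, and interpolate linearly elsewhere. Both are one-hidden-layer networks with $O(q)$ units and parameters $\poly(q,1/\eta)$.

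Put $s(z)=\sum_jN_2(z_j)$. By a union bound, $s(z)=0$ with probability at least $1-\delta$. Take $N_3$ with $T=2S$ and let $\mu(z)=N_3(s(z),0)$. Subtract $\frac12$ from $\sigma_1$. We claim that
\[
F(z)=\tfrac12+\sum_{i=1}^S\ \sum_{k=-S}^S\sigma_i(k)\,N_3\big(s(z),\,h_i(N_1(z))-k\big).
\]
The second argument of $N_3$ always lies in $[-T,T]$. If $s(z)\ge1$, both sides equal $\frac12$ by (a). If $s(z)<1$, then $N_1(z)=\thres_q(z)$. By (b), only the terms with $k=h_i(\thres_q(z))$ remain, and they sum to $\mu(z)(f(\thres_q(z))-\frac12)$.

The networks $h_i\circ N_1$ have $L$ hidden layers. The value $s(z)$ is available after one hidden layer. It is nonnegative, so it passes unchanged through further ReLUs. The gadget $N_3$ adds one more layer.
\end{proof}

The proof of the lemma encodes cancellation along lines as a polynomial identity, a device also used in discrete tomography \cite{HT01}. The main issue is to keep the coefficients polynomially bounded.

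\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Let $M=2T+1$ and $\omega=e^{2\pi i/M}$, and consider the Laurent polynomial
\[
P(X,Y)=\Big(\frac{1+X/\omega}{2}\Big)^{M^6}\prod_{0<|j|\le T}(Y-X^j).
\]
Then $P(X,X^t)=0$ identically for each integer $0<|t|\le T$, and $P(\omega,1)=M$.

We first show that $|P|\le2M^2$ when $|X|=|Y|=1$. Write $X=\omega e^{i\vartheta}$ with $|\vartheta|\le\pi$. Let $\omega^{j_0}$, with $|j_0|\le T$, be an $M$-th root of unity nearest to $Y$. For every other $j\in[-T,T]$ we have $|Y-\omega^j|\ge2/M$, and hence
\[
|Y-X^j|\le|Y-\omega^j|+T|\vartheta|\le|Y-\omega^j|\,e^{M^2|\vartheta|/4}.
\]
Moreover $\prod_{j\ne j_0}|Y-\omega^j|=|\sum_{l=0}^{M-1}(Y\omega^{-j_0})^l|\le M$. If $j_0\ne0$, the product in $P$ omits the factor $|Y-1|\ge2/M$ and includes the factor $|Y-X^{j_0}|\le2$. In either case,
\[
\prod_{0<|j|\le T}|Y-X^j|\le M^2e^{M^3|\vartheta|/4}.
\]
The first factor of $P$ has modulus $\cos(\vartheta/2)^{M^6}\le e^{-M^6\vartheta^2/8}$. Since $v/4-v^2/8\le1/8$ for all real $v$, we get $|P|\le2M^2$. In particular, every coefficient of $P$ has modulus at most $2M^2$.

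The exponents of $X$ in $P$ lie in an interval of length $M^6+T(T+1)$, which contains at most $2M^6$ integers. Let $c_*$ be a coefficient of $P(X,1)$ of largest modulus, and let $a_*$ be its exponent. Since $P(\omega,1)=M$, we have $|c_*|\ge1/(2M^5)$. Let $\tilde P=\sum_{a,b}p_{ab}X^aY^b$ be obtained from $P/c_*$ by taking the real part of every coefficient. Then $|p_{ab}|\le4M^7$ and $0\le b\le2T$. We still have $\tilde P(X,X^t)=0$ for integers $0<|t|\le T$. The coefficients of $\tilde P(X,1)$ lie in $[-1,1]$, and the one at $a_*$ equals $1$.

The function $\tent(y)=\max(0,1-|y|)$ is a combination of three ReLUs. Define
\[
N_3(s,t)=\sum_{a,b}p_{ab}\tent\big(a_*+2M^6s-a-bt\big).
\]
This network has the stated size and parameters. For an integer $t$, group the terms by the value of $a+bt$. This shows that $N_3(s,t)$ is the piecewise linear interpolant of the coefficient sequence of $\tilde P(X,X^t)$, evaluated at $a_*+2M^6s$. Parts (b) and (c) follow. If $s\ge1$ and $|t|\le T$, every argument of $\tent$ is at least $M^6-T(T+1)-2T^2\ge1$. This gives (a).
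\end{proof}

\begin{corollary}\label{cor:transfer}
Let $\mathcal C$ be a class of $(L,S)$-integral functions. Suppose the corresponding networks $F$ can be learned over $\calN(0,\Id_n)$ to squared loss $\eps$, from examples, statistical queries or label queries. Then $\mathcal C$ can be learned over uniform inputs to squared loss $\eps+\delta$, by a randomized predictor, with the same kind and number of examples or queries and the same tolerance.

In particular, learning $[0,1]$-valued two-hidden-layer ReLU networks with $\poly(d)$ size and parameters over $\calN(0,\Id_d)$ to squared loss $1/8$ requires $\Omega(2^d\tau^2)$ statistical queries of tolerance $\tau$.
\end{corollary}

\begin{proof}
Given $(x,y)$, draw a Gaussian $z$ conditioned on $\thres_q(z)=x$, and output $\Phi(x,y)=(z,\frac12+\mu(z)(y-\frac12))$. If $x$ is uniform and $y=f(x)$, this is exactly a Gaussian example of $F$. A statistical query $\phi$ is simulated by $(x,y)\mapsto\ex\phi(\Phi(x,y))$. A label query at $z$ is simulated by one at $\thres_q(z)$. To predict at $x$, draw $z$ as above and evaluate the hypothesis there, clipped to $[0,1]$. The event $\mu(z)\ne1$ adds at most $\delta$ to the loss.

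For the last claim take parities with $n=d$ and $\delta=1/16$, and recall the standard argument \cite{Kea98}. By Parseval's identity, answering a $[-1,1]$-valued query as if the labels were uniformly random is valid for all but $\tau^{-2}$ parities. For the same reason, a single predictor has loss at most $3/16$ on only $O(1)$ parities.
\end{proof}

\appendix

\section{From plane waves to ridges}

\begin{lemma}\label{lem:ridge}
Let $z$ be standard Gaussian, and let $Y$ be a complex random variable with $\ex|Y|^2\le1$. Suppose that $|\ex[Ye^{i\xi\cdot z}]|\le\eps\le1$ for all $\xi$. Then $|\ex[Yr(z)]|\le C\sqrt\eps$ for every unit ridge $r$.
\end{lemma}

\begin{proof}
We may assume $\eps>0$. Write $r(z)=\sigma(v\cdot z)$ and let $R=\eps^{-1/3}\ge1$. Multiply $\sigma$ by the piecewise linear cutoff that is $1$ on $[-R,R]$ and $0$ outside $[-2R,2R]$, and call the product $\sigma_R$. Then $|\sigma_R|\le3R$ and $|\sigma_R'|\le4$. By Cauchy--Schwarz and Plancherel's theorem,
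\[
\int|\widehat{\sigma_R}|\le C\Big(\int\sigma_R^2+(\sigma_R')^2\Big)^{1/2}\le CR^{3/2}.
\]
Fourier inversion gives $|\ex[Y\sigma_R(v\cdot z)]|\le CR^{3/2}\eps=C\sqrt\eps$. The remainder satisfies $|\sigma(y)-\sigma_R(y)|\le(1+|y|)\ind[|y|>R]$. Its Gaussian $L^2$ norm is therefore at most $CR^{-3/2}=C\sqrt\eps$.
\end{proof}

\section{Tightness of the counts}\label{app:tight}

\begin{lemma}
For $1\le t\le n$,
\[
L_2(n,t)\ge\lfloor t\rfloor\log(n/t)\qquad\text{and}\qquad L_q(n,t)\ge n\log q-\tfrac n2\log(4n/t).
\]
\end{lemma}

\begin{proof}
For the first bound, let $x_j=\ind[z_j<0]$ and take $\xi=w\in\{0,1\}^n$. Each coordinate in the support of $w$ contributes to $\varphi(w,\xi)$ a factor of modulus
\[
\ex\sin|z_j|\ge\ex\big[|z_j|-|z_j|^3/6\big]=\tfrac23\sqrt{2/\pi}>1/e .
\]
So $S_1(t)$ contains all $\binom n{\lfloor t\rfloor}$ vectors of Hamming weight $\lfloor t\rfloor$.

For the second bound, fix $\eta>0$. For large $M$, the law of $Mz\bmod1$ is within total variation distance $\eta$ of the uniform law on $(\R/\Z)^n$. So we can couple $z$ with a uniform $\vartheta$ that equals $Mz\bmod 1$ with probability at least $1-\eta$. Let $x/q$ be the point of $(\frac1q\Z/\Z)^n$ nearest to $\vartheta$. Then $x$ is uniform, and $x/q-\vartheta$ is uniform on $[-\frac1{2q},\frac1{2q}]^n$.

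Suppose that $w$ has integer representatives with $|w_j|\le\frac q2\sqrt{t/n}$ for all $j$. Since $\sin y/y\ge e^{-y^2/4}$ for $|y|\le\pi/2$,
\[
|\varphi(w,-2\pi Mw)|\ge\prod_j\frac{\sin(\pi w_j/q)}{\pi w_j/q}-2\eta\ge e^{-\pi^2t/16}-2\eta ,
\]
where factors with $w_j=0$ equal $1$. This exceeds $e^{-t}$ when $\eta$ is small. There are at least $(\frac q2\sqrt{t/n})^n$ such vectors $w$.
\end{proof}

\end{document}
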